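# The rate of convergence for linear statistics of Luce and Thurstone permutations with arbitrary parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a multivariate Berry–Esseen theorem for $\sum_i a(i,R_i)$, where $a$ is any array and $R$ is the ranking of independent random variables whose locations are unrestricted. The bound is the third-moment ratio known for uniform permutations. It holds with one constant over the whole range from uniform through banded to almost deterministic permutations. For the Plackett–Luce model it holds for every choice of weights, up to a power of $\log n$. Such a factor is necessary: in that model Lyapunov's condition does not imply asymptotic normality.

*Key words and phrases.* Combinatorial central limit theorem, Berry–Esseen theorem, Luce model, Thurstone model, weighted sampling without replacement.

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be independent real random variables with densities $f_i=e^{-U_i}$ and distribution functions $F_i$, and let $R_i$ be the rank of $X_i$. Assume that each $U_i$ is twice continuously differentiable and that, for some $K\ge1$,

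$$|U_i'|\le1,\qquad |U_i''|\le 1,\qquad \min(F_i,1-F_i)\le Kf_i. \tag{A}$$

This condition concerns each law separately and is invariant under translation. In particular, no two of the laws need be comparable. The bound 1 only fixes the unit of length: if both derivatives are bounded by $u\ge1$, then the variables $uX_i$ have the same ranks and satisfy (A) with $uK$.

For an array $a(i,j)\in\mathbb R^d$ put

$$T=\sum_{i=1}^n a(i,R_i),\qquad \Sigma=\operatorname{cov}(T),\qquad \beta=\sum_{i=1}^nE|\Sigma^{-1/2}a(i,R_i)|^3,$$

where $\Sigma$ is assumed invertible. Adding an array of the form $u_i+v_j$ to $a$ changes $T$ by a constant, and this may be used to reduce $\beta$. Write $\Phi_{m,S}$ for the normal law with mean $m$ and covariance $S$, and

$$\delta(T)=\sup\{|P(T\in B)-\Phi_{ET,\Sigma}(B)|:\ B\subset\mathbb R^d\text{ convex and measurable}\}.$$

**Theorem 1.** *There are an absolute constant $\nu$ and a constant $c_d$ depending only on $d$ such that, under (A), every array satisfies*

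$$\delta(T)\le c_dK^\nu\beta .$$

Consider Thurstone's (1927) model $X_i=\theta_i+\xi_i$, with i.i.d. logistic $\xi_i$, say. Then (A) holds with $K=2$, so $\delta(T)\le c\beta$ for all $\theta\in\mathbb R^n$.

Equal $\theta_i$ give the uniform permutation and Hoeffding's (1951) statistic. Here the bound is due to Bolthausen (1984) for $d=1$, and it is the linear case of Bolthausen and Götze (1993) for general $d$; see also Chen and Fang (2015). We do not treat the nonlinear remainder of Bolthausen and Götze, concerning which see the counterexample of Chen and Shao (2007).

Widely separated clusters of equal $\theta_i$ approximate the stratified permutations of Tian, Yang and Ding (2025). The choice $\theta_i=i/b$ gives permutations confined to a band of width about $b$. Isolated $\theta_i$ give permutations which are deterministic apart from rare exchanges. Theorem 1 allows all these regimes to occur in one permutation.

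Bounded $\theta_i$ are the fixed alternatives of the theory of rank tests. Asymptotic normality under alternatives goes back to Chernoff and Savage (1958), Hájek (1968) and Dupač and Hájek (1969). Rates were obtained by Bergström and Puri (1977), Hušková (1977) and Friedrich (1989), among others. That theory admits very general laws, but it concerns arrays $c_i\phi(j/(n+1))$ with a smooth or piecewise monotone score function $\phi$. Theorem 1 asks nothing of the array.

In the model of Luce (1959) and Plackett (1975), items with weights $w_1,\dots,w_n>0$ are drawn without replacement with probabilities proportional to their weights, and $R_i$ is the step at which item $i$ is drawn. This is Thurstone's model with $\theta_i=-\log w_i$ and $e^{\xi_i}$ standard exponential.

**Theorem 2.** (i) *In the Luce model, for all weights and all arrays,*

$$\delta(T)\le c_d(\log n)^\nu\beta .$$

*The same holds in Thurstone's model with standard normal $\xi_i$ and arbitrary $\theta_i$.*

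(ii) *In both models, if $\max|\theta_i|\le D$, then $(\log n)^\nu$ may be replaced by a constant depending on $D$.*

(iii) *There is a sequence of Luce models and arrays of zeros and ones, with $n\to\infty$, for which $\beta=O((\log n)^{-2})$ while $\delta(T)$ stays bounded away from zero.*

**Remark.** The best exponent in (i) is therefore finite and at least 2. We have not determined it.

For the Luce model, Rosén (1972) proved a central limit theorem for sample sums, that is, for $a(i,j)=y_i1\{j\le k\}$. Borga, Chatterjee and Diaconis (2025) obtained permuton and local limits, and normal approximations for inversions and consecutive patterns. We know of no earlier analogue of Hoeffding's theorem for arbitrary weights and arrays.

The proof also gives the order of the variance, which is needed to apply these bounds. Define

$$D_{ik}=a(i,R_i)+a(k,R_k)-a(i,R_k)-a(k,R_i),\qquad m_s=1+\sum_le^{-2|X_l-s|},$$

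and, for $d=1$,

$$\mathcal E(T)=\sum_{s\in\mathbb Z}E\Big[\frac1{m_s}\sum_{i,k}D_{ik}^2\,1\{|X_i-s|\le2,\ |X_k-s|\le2\}\Big].$$

**Theorem 3.** *Under (A), $c^{-1}\mathcal E(T)\le\operatorname{var}(T)\le cK^2\mathcal E(T)$ with an absolute constant $c$.*

Section 2 contains the preliminary lemmas, including a bound for smooth test functions. Theorems 1 and 3 are proved in Section 3 and Theorem 2 in Section 4. Section 5 treats Spearman's statistic. The Appendix shows that the bound on $U_i''$ cannot be omitted.

## 2. Preliminary lemmas

We write $c$ for positive constants depending only on $d$, and $C$ for such constants multiplied by an absolute power of $K$. Both may change at each occurrence. Let $T^*$ be normal with the mean and covariance of $T$. Zolotarev's distance $\zeta(T)$ is the supremum of $|E\varphi(T)-E\varphi(T^*)|$ over functions $\varphi$ with 1-Lipschitz Hessian.

The first lemma is a form of Lindeberg's method for martingales; compare Bolthausen (1982). Let $T$ be a bounded random vector and $(\mathcal F_t)$ a filtration with trivial initial $\sigma$-field. Put $M_t=E(T|\mathcal F_t)$ and $S_t=\operatorname{cov}(T|\mathcal F_t)$, with terminal values $M_*,S_*$. Suppose these processes have a bounded number of jumps and are locally Lipschitz between jumps, with nonrandom constants. Put

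$$\mathcal J=E\sum_t\big(|\Delta M_t|^3+|\Delta S_t|^{3/2}\big).$$

**Lemma 1.** (i) *If $M_*=T$, then $\zeta(T)\le c\mathcal J$.*

(ii) *For $\varepsilon>0$ and every Borel set $B$,*

$$|E\Phi_{M_*,S_*}(B)-P(T^*\in B)|\le c\varepsilon^{-3/2}\mathcal J+P(S_t\not\ge\varepsilon I\text{ for some }t).$$

**Proof.** (i) Let $\Psi(m,S)=\int\varphi\,d\Phi_{m,S}$, and let primes denote derivatives in $m$. For $S,S+s\ge0$ we claim

$$\Big|\Psi(m+h,S+s)-\Psi-\Psi'\cdot h-\tfrac12\Psi''\cdot(hh^T+s)\Big|\le c(|h|^3+|s|^{3/2}), \tag{2.1}$$

where the omitted arguments are $(m,S)$. Split $s=s_+-s_-$ into its positive and negative parts, so that $S+s_+=(S+s)+s_-$. Expand in the added normal vectors with covariances $s_+$ and $s_-$, and use $|\Psi''(m,S+s)-\Psi''(m,S)|\le c|s|^{1/2}$. This proves (2.1) for $h=0$, and an expansion in $h$ gives the general case.

The increments $h,s$ of $M,S$ over a time interval satisfy $Eh=0$ and $E(hh^T+s)=0$ conditionally on the past. Sum (2.1) over a partition and refine the partition. Only the jumps contribute to the limit of the right side.

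(ii) By scaling take $\varepsilon=1$, and let $\varphi=1_B$. On $S\ge I/2$ the derivatives of $\Psi$ are bounded independently of $B$, and $\partial_S\Psi=\frac12\Psi''$. So (2.1) holds for $S\ge I$: by Taylor's formula if $|s|\le1/2$, and by bounding each term otherwise. Argue as before, stopping at the first partition point where $S\not\ge I$. □

The next lemma passes from smooth functions to convex sets without loss.

**Lemma 2.** *Let $T=M+N$, where $M$ is measurable for a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, $N$ is a sum of independent centered vectors $N_j$. If $\sum E|N_j|^3\le b$, $\zeta((M,N))\le b$ and $\operatorname{cov}(N)\ge\varepsilon I$, then $\delta(T)\le c\varepsilon^{-3/2}b$.*

**Proof.** After a linear map we may assume $\operatorname{cov}(N)=I$ and $\varepsilon=1$. Put $v=\operatorname{cov}(N|\mathcal G)$, and let $Z$ be an independent standard normal vector. Since $M$ and $N$ are uncorrelated, Lindeberg's replacement given $\mathcal G$ and the hypothesis yield

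$$|E\varphi(M,v^{1/2}Z)-E\varphi(M^*,Z)|\le cb \tag{2.2}$$

whenever the third derivatives of $\varphi$ are bounded by $c$.

Let $\theta$ range over the vectors $e_i$ and $e_i+e_j$, and put $\varphi_\theta(y)=2(1-e^{|\theta|^2/2}\cos\theta\cdot y)$. Given $\mathcal G$, the mean of $\varphi_\theta(v^{1/2}Z)$ is $2(1-e^{-z/2})$, where $z=\theta^T(v-I)\theta$. We have $Ez=0$ and $z-2(1-e^{-z/2})\ge c\min(z^2,1)$. Hence (2.2) gives

$$E\min(|v-I|^2,1)\le cb. \tag{2.3}$$

Fix a convex set $B$ and let $\Psi(m,v)=\Phi_{m,v}(B)$. By matching first derivatives in $v$ at $I$, we find functions $c_\theta(m)$, bounded together with their derivatives, such that $\varphi(m,y)=\Psi(m,I)+\sum_\theta c_\theta(m)\varphi_\theta(y)$ satisfies

$$|E\varphi(m,v^{1/2}Z)-\Psi(m,v)|\le c\min(|v-I|^2,1)$$

for all fixed $m$ and $v\ge0$. By (2.2) and (2.3), $E\Psi(M,v)$ is within $cb$ of $E\Psi(M^*,I)=P(T^*\in B)$.

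For a sum of independent centered vectors with identity covariance, $\delta$ is at most $c$ times the sum of the third absolute moments (Bentkus, 2005). Apply this given $\mathcal G$ on $\{v\ge I/2\}$, and use (2.3) for the complement. It follows that $|P(T\in B)-E\Psi(M,v)|\le cb$. □

We now reveal the observations in increasing order. Put $\bar F_i=1-F_i$ and $\lambda_i=f_i/\bar F_i$. From $|f_i'|\le f_i$ we get $f_i\le\min(F_i,\bar F_i)$. Together with $\lambda_i'=\lambda_i(\lambda_i-U_i')$ and (A), this gives

$$\lambda_i\le1,\qquad|\lambda_i'|+|\lambda_i''|\le c\lambda_i,\qquad F_i/K\le\lambda_i\le2F_i .$$

Moreover $\log(F_i/\bar F_i)$ has derivative at least $1/K$. Thus, for $t\le x$,

$$\lambda_i(t)\le2K\lambda_i(x),\qquad \lambda_i(t)\Big(\frac{\bar F_i(x)}{\bar F_i(t)}\Big)^{1/2}\le2Ke^{-(x-t)/2K}\lambda_i(x). \tag{2.4}$$

The sets $A_x=\{i:X_i>x\}$ form a Markov process in which label $i$ leaves at rate $\lambda_i(x)$. We consider functions $u(A,x)$ that vanish for $A=\emptyset$, and write $\partial$ for the derivative in $x$. Define

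$$1_k=1\{k\in A\},\qquad L=1+\sum_{j\in A}\lambda_j,\qquad\pi_k=1_k\lambda_k/L,$$

$$\nabla_ku(A)=u(A)-u(A\setminus k),\qquad Gu(A,t)=E\Big[\int_t^\infty u(A_x,x)\,dx\,\Big|\,A_t=A\Big],$$

$$\mathcal B_ku=1_k\Big[\partial u+\nabla_ku+\sum_{j\in A}\lambda_j\big(u(A\setminus j)-u(A\setminus k)\big)\Big].$$

Removing one label changes $L$ by a factor of at most 2. For a family $(u_k)$ with $u_k=1_ku_k$, put

$$\|u\|_p^p=E\int_{\mathbb R}\sum_k\lambda_k(x)|u_k(A_x,x)|^p\,dx.$$

**Lemma 3.** (i) *If $u$ and $\partial u$ are continuous, and bounded on right half-lines, then*

$$\nabla_kG(Lu)=1_ku+G\mathcal B_ku,\qquad\partial G(Lu)=-u+\sum_k\lambda_kG\mathcal B_ku .$$

(ii) *For a family with $u_k=1_ku_k$ and $3/2\le p\le3$, we have $\|Gu\|_p\le C\|u\|_p$. Also $\lambda_k|Gu_k|^2\le CG(\lambda_k|u_k|^2)$.*

The point of (i) is that the long sum in $\mathcal B_k$ compares sets of equal size. So $u$ may depend on $|A|$ in an arbitrarily rough way. Part (ii) is a Hardy inequality; for its relation to hazard rates see Efron and Johnstone (1990).

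**Proof.** (i) By independence, $\nabla_kG=G\nabla_k$. The generator $\mathcal L=\partial-\sum_j\lambda_j\nabla_j$ satisfies $G\mathcal Lu=\mathcal LGu=-u$. Direct calculation gives $\nabla_k(Lu)+\mathcal L(1_ku)=\mathcal B_ku$, and applying $G$ proves the first identity. Inserting it in $\mathcal LG(Lu)=-Lu$ proves the second.

(ii) We have $Gu=\int_0^\infty u^z\,dz$, where $u^z_k(A,t)=E[u_k(A_{t+z},t+z)\,|\,A_t=A]$. Label $k$ survives from $t$ to $t+z$ with probability $\bar F_k(t+z)/\bar F_k(t)$. Hölder's inequality and (2.4) therefore give $\|u^z\|_p^p\le2Ke^{-z/2K}\|u\|_p^p$. Now use Minkowski's inequality. The last assertion follows from Cauchy–Schwarz, since $\lambda_kG(1_k/\lambda_k)\le C$ by (2.4). □

We shall need to attach *marks* $\eta_i$, with values in a countable set, to the observations. The pairs $(X_i,\eta_i)$ are independent, and $\kappa_i(x,\eta)=P(\eta_i=\eta\,|\,X_i=x)$ is twice continuously differentiable with

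$$|\partial\kappa_i|+|\partial^2\kappa_i|\le c\kappa_i. \tag{2.5}$$

**Lemma 4.** *Let $T=\sum_ia(i,R_i,\eta_i)$ with $a$ bounded, and $\beta_p=\sum_iE|a(i,R_i,\eta_i)|^p$. Let $\mathcal F_t$ reveal the labels, values and marks of the observations not exceeding $t$. Then, for $3/2\le p\le3$,*

$$E\sum_t|\Delta M_t|^p\le C\beta_p,\qquad E\sum_t|\Delta S_t|^{3/2}\le C\beta_3 .$$

*In particular $E|T-ET|^2\le C\beta_2$ and $\zeta(T)\le C\beta_3$.*

**Proof.** *Step 1: majorants.* Number the columns from the top, so that a label leaving a set $A$ of size $m$ receives column $m$. Entries in columns $r\le0$ are zero. Suppressing $x$, put

$$\bar a(i,r)=\sum_\eta\kappa_i(x,\eta)a(i,r,\eta),\qquad\alpha(i,r)=\Big(\sum_\eta\kappa_i(x,\eta)|a(i,r,\eta)|^p\Big)^{1/p}.$$

Then $\bar a$ and its first two derivatives are bounded by $c\alpha$. For $J\subset A$ with $|J|\le3$, define

$$\gamma_J(A,x)=\sum_{r=1}^3\ \sum_{(k_1,\dots,k_r)}\alpha(k_r,m+1-r)\prod_{q:\,k_q\notin J}\pi_{k_q},$$

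where the inner sum is over sequences of distinct members of $A$. Put $\gamma_J=0$ if $J\not\subset A$, and write $\gamma_k$, $\gamma_{kl}$, $\gamma_{jkl}$ for distinct indices. Since $\sum\pi_j\le1$,

$$\gamma_J\le\gamma_{J\cup j}\quad(j\in A),\qquad\sum_{j\notin J}\pi_j\gamma_{J\cup j}\le c\gamma_J. \tag{2.6}$$

We claim that

$$E\int\sum_k\lambda_k\Big(\gamma_k^p+\sum_{l\ne k}\pi_l\gamma_{kl}^p\Big)(A_x,x)\,dx\le c\beta_p. \tag{2.7}$$

By Jensen's inequality the integrand is at most

$$c\sum_{r=1}^3\sum_{(k_1,\dots,k_r)}\lambda_{k_1}\pi_{k_2}\cdots\pi_{k_r}\,\alpha(k_r,m+1-r)^p.$$

Suppose $k_1$ leaves $A$ at time $x$. On $[x,x+1/L]$ all $\lambda_i$ and $\kappa_i$ change by bounded factors. So with probability at least $c\pi_{k_2}\cdots\pi_{k_r}\kappa_{k_r}(x,\eta)$, the next labels to leave are $k_2,\dots,k_r$ and $k_r$ has mark $\eta$. In that event $k_r$ receives column $m+1-r$. For fixed $r$, summing over all departures counts each term of $T$ at most once. This proves (2.7).

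Define

$$\Gamma_k=\gamma_k+G\gamma_k,\qquad\Omega_{kl}=\gamma_{kl}/L+G(\gamma_{kl}/L)\quad(k\ne l),\qquad \Omega_{kk}=0.$$

The kernel $\Omega$ is symmetric. By Lemma 3(ii), (2.4), (2.6) and (2.7),

$$\|\Gamma\|_p^p\le C\beta_p,\qquad\sum_l\lambda_l\Omega_{kl}\le C\Gamma_k. \tag{2.8}$$

We also have

$$\gamma_{kl}\le cH_{kl},\qquad\text{where }H_{kl}=\Gamma_k+\Gamma_l+\Omega_{kl}. \tag{2.9}$$

For $L\le12$ this is clear. For $L>12$, the labels outside any five given ones have $\pi$-mass at least $1/2$. Summing over the initial terms of the sequences then shows that $\gamma_k\ge c[\alpha(k,r)+\sum_i\pi_i\alpha(i,r)]$ for $m-2\le r\le m$. Hence $\gamma_{kl}\le c(\gamma_k+\gamma_l)$.

*Step 2: the conditional mean.* Put $y=\sum_i\pi_i\bar a(i,m)$. The conditional mean of the unrevealed part of $T$ is $G(Ly)$. By Lemma 3(i), the jump of $M$ when $k$ leaves with mark $\eta$ is

$$h_k=a(k,m,\eta)-y-Y_k,\qquad Y_k=G\mathcal B_ky=G(Ly_k),\qquad y_k=\mathcal B_ky/L .$$

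We write $|h_k|$ for its norm in $L^p(\kappa_k(x,\cdot))$.

With $b_i=\lambda_i\bar a(i,m-1)$ and distinct $j,k\in A$,

$$y(A\setminus j)-y(A\setminus k)=\frac{b_k}{L-\lambda_j}-\frac{b_j}{L-\lambda_k}+\frac{\lambda_j-\lambda_k}{(L-\lambda_j)(L-\lambda_k)}\sum_{i\in A\setminus\{j,k\}}b_i. \tag{2.10}$$

This is at most $c\gamma_{jk}/L$ in norm. Summing over $j$ gives, for $k\in A$,

$$\mathcal B_ky=\sum_i(1+\partial)\big(\pi_i\bar a(i,m)\big)+\sum_{i\ne k}\pi_i\big[\sigma_i\bar a(i,m-1)+\tau_i\bar a(k,m-1)\big], \tag{2.11}$$

where

$$\sigma_i=-\frac{(1+\lambda_i)L}{L-\lambda_k}+\sum_{j\in A\setminus\{i,k\}}\frac{L\lambda_j(\lambda_j-\lambda_k)}{(L-\lambda_j)(L-\lambda_k)},\qquad\tau_i=\frac{\lambda_kL}{L-\lambda_i}.$$

The coefficients $\sigma_i,\tau_i$ and their derivatives are bounded. Hence $|\mathcal B_ky|\le c\gamma_k$ and $|h_k|\le c\Gamma_k$. By (2.8), this proves the assertion about $M$.

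From now on $p=3$. For distinct $j,k,l\in A$, formula (2.11) also gives

$$|y_k|+|\partial y_k|\le\frac{c\gamma_k}L,\qquad|y_k(A\setminus l)|\le\frac{c\gamma_{kl}}L,\qquad|y_k(A\setminus j)-y_k(A\setminus l)|\le\frac{c\gamma_{jkl}}{L^2}.$$

For the last bound, observe that both sets use the same two columns. The terms of (2.11) with $i\in\{j,l\}$ carry a weight $O(1/L)$. In the other terms, passing from one set to the other changes $\sigma_i$, $\tau_i$ and $\partial\log\pi_i$ by $O(1/L)$, and changes $\pi_i$ and $L$ by factors $1+O(1/L)$.

By (2.6) it follows that $|\mathcal B_ly_k|\le c\gamma_{kl}/L$ for $l\ne k$. Apply Lemma 3(i) to $y_k$, noting that its first identity gives $G\mathcal B_ky_k=Y_k-y_k$. We obtain $|\nabla_lY_k|\le c\Omega_{kl}$ for $l\neq k$, and $|\partial Y_k|\le C\Gamma_k$. With (2.9) and (2.10) this yields

$$\begin{gathered}|h_k|+|\partial h_k|\le C\Gamma_k,\qquad|h_k(A\setminus j)|\le cH_{jk},\\ |h_k(A\setminus j)-h_k(A\setminus l)|\le c\,(H_{jl}/L+\Omega_{jk}+\Omega_{kl}).\end{gathered} \tag{2.12}$$

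*Step 3: the conditional covariance.* The martingale isometry gives $S_t=G(Lq)(A_t,t)$, where $q=\sum_k\pi_k\sum_\eta\kappa_kh_kh_k^T$. When $l$ leaves, $S$ therefore jumps by $-q-G\mathcal B_lq$. Put

$$\Theta_l=\Gamma_l^2+\sum_k\lambda_k(\Gamma_k\Omega_{kl}+\Omega_{kl}^2),\qquad\bar\Theta=\sum_k\pi_k\Theta_k .$$

By (2.12), $|q|+|\partial q|+|q(A\setminus l)|\le C(\Theta_l+\bar\Theta)$. Comparing the sums for $A\setminus j$ and $A\setminus l$ term by term, and then using (2.8), we find

$$\begin{aligned}L|q(A\setminus j)-q(A\setminus l)|&\le cH_{jl}^2+c\sum_k\pi_k(H_{jk}^2+H_{kl}^2)+c\sum_k\lambda_k(H_{jk}+H_{kl})(\Omega_{jk}+\Omega_{kl})\\&\le C(\Theta_j+\Theta_l+\bar\Theta+\Omega_{jl}^2).\end{aligned}$$

Multiply by $\pi_j$ and sum over $j\neq l$. This gives $|q|+|\mathcal B_lq|\le C(\Theta_l+\bar\Theta)$ for $l\in A$. By Jensen's inequality and Lemma 3(ii), it remains to show that $\|\Theta\|_{3/2}^{3/2}\le C\beta_3$.

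The term $\Gamma_l^2$ is covered by (2.8). Next, Hölder's inequality, the bound $\Gamma_l^{1/2}\Gamma_k^{3/2}\le\Gamma_l^2+\Gamma_k^2$ and the symmetry of $\Omega$ give

$$\sum_l\lambda_l\Big(\sum_k\lambda_k\Gamma_k\Omega_{kl}\Big)^{3/2}\le C\sum_{k,l}\lambda_k\lambda_l\Omega_{kl}\Gamma_l^{1/2}\Gamma_k^{3/2}\le C\sum_k\lambda_k\Gamma_k^3 .$$

Finally, put $Z_l=\sum_{k\ne l}\pi_k\gamma_{kl}^2$. The pointwise bound in Lemma 3(ii) gives $\sum_k\lambda_k\Omega_{kl}^2\le C(Z_l+GZ_l)$, and $\|Z\|_{3/2}^{3/2}\le c\beta_3$ by (2.7). One more use of Lemma 3(ii) proves the assertion about $S$. The bound on $\zeta(T)$ follows from Lemma 1(i). □

**Lemma 5.** *In the setting of Lemma 4,*

$$\sum_lE|E(T|\eta_l)-ET|^3+\sum_lE|\operatorname{cov}(T|\eta_l)-\operatorname{cov}(T)|^{3/2}\le C\beta_3 .$$

**Proof.** Let $T'=\sum_lz_l(\eta_l)$ with bounded real functions $z_l$, and put $|z|_p=(\sum_lE|z_l(\eta_l)|^p)^{1/p}$. Lemma 4 applies to $T'$ and to $(T,T')$. Write $\bar T=T-ET$.

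The covariance of $T$ and $T'$ is the expected sum of the products of their martingale jumps. By Hölder's inequality,

$$\Big|\sum_lE\big[z_l(\eta_l)E(\bar T|\eta_l)\big]\Big|\le C\beta_3^{1/3}|z|_{3/2}.$$

Third central moments of $(T,T')$ are at most $c\,\zeta((T,T'))\le C(\beta_3+|z|_3^3)$. After rescaling $z$, this gives

$$\Big|\sum_lE\big[z_l(\eta_l)\big(E(\bar T\bar T^T|\eta_l)-E\bar T\bar T^T\big)\big]\Big|\le C\beta_3^{2/3}|z|_3 .$$

The lemma follows from the duality of $L^3$ and $L^{3/2}$, since $\operatorname{cov}(T|\eta_l)=E(\bar T\bar T^T|\eta_l)-E(\bar T|\eta_l)E(\bar T|\eta_l)^T$. □

## 3. Proof of Theorem 1

We may assume $\Sigma=I$.

The plan is as follows. If two labels have the same law, then given the unordered pair of their values, the assignment of these values is a fair coin toss. With enough such pairs, Lemmas 2 and 4 give the result. In general there are none, so we create them by revealing marks. We must then show that the pairs carry a fixed share of the covariance, and that revealing the marks costs only $C\beta$.

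Conditioning on values so as to leave independent signs is an old device in rank theory; see Albers, Bickel and van Zwet (1976). The gradual revealing resembles the localization schemes of Chen and Eldan (2022).

Let $g(x)=(3/\pi)\operatorname{sech}(3x)$. Define marks in $\mathbb Z\cup\{\dagger\}$ by

$$\kappa_i(x,s)=\epsilon_0\,\frac{f_i(s)g(x-s)}{f_i(x)}\quad(s\in\mathbb Z),\qquad\kappa_i(x,\dagger)=1-\sum_s\kappa_i(x,s).$$

Since $|U_i'|\le1$, an absolute $\epsilon_0>0$ can be chosen so that $\kappa_i(x,\dagger)\ge1/2$. Then (2.5) holds, and

$$c^{-1}e^{-4|x-s|}\le\kappa_i(x,s)\le ce^{-2|x-s|}. \tag{3.1}$$

Given $\eta_i=s$, the density of $X_i$ is $g(\cdot-s)$. Given $\eta_i=\dagger$, it is proportional to $\kappa_i(\cdot,\dagger)f_i$. Thus, given any collection of marks, the $X_i$ are independent and satisfy (A) with $cK$, after an absolute change of unit. Lemmas 4 and 5 apply to all these conditional models, with trivial marks for the labels whose marks are known.

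Reveal each mark at an independent standard exponential time. Let $\mathcal H_t$, $0\le t\le1$, be the resulting filtration, and $\mathcal H=\mathcal H_1$. Let $\Pi_s$ be the set of labels whose mark has been revealed by time 1 and equals $s$. Put

$$b=\sum_iE(|a(i,R_i)|^3|\mathcal H),\qquad Q_{ik}=\tfrac14E(D_{ik}D_{ik}^T|\mathcal H),\qquad v=\sum_{s:\,|\Pi_s|\ge2}\frac1{|\Pi_s|}\sum_{\{i,k\}\subset\Pi_s}Q_{ik}.$$

Then $Eb=\beta$.

Fix $\mathcal H$. A *matching* is a collection of disjoint pairs, each contained in one $\Pi_s$. For a matching, let $N=\frac12\sum D_{ik}$, summed over its pairs. Let $\mathcal G$ be generated by the unordered pairs of values $\{X_i,X_k\}$ and by the unmatched observations. Given $\mathcal G$, the terms of $N$ are independent and symmetric, and $T-N$ is fixed. Hence

$$\operatorname{cov}(N|\mathcal H)=\sum Q_{ik}\le\operatorname{cov}(T|\mathcal H).$$

Also $N$ is a linear rank statistic: if $i$ is matched with $k$, its $i$th row is $(a(i,\cdot)-a(k,\cdot))/2$. By exchangeability, its conditional third-moment sum is at most $b$.

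A uniform maximal matching of an $m$-element set contains a given pair with probability $1/m$ or $1/(m-1)$. By thinning, this can be made $1/m$. So $v$ is an average of the matrices $\operatorname{cov}(N|\mathcal H)$ over matchings, and

$$v\le\operatorname{cov}(T|\mathcal H),\qquad Ev\le\operatorname{cov}(T). \tag{3.2}$$

**Lemma 6.** *For every real array, $\operatorname{var}(T)\le cK^2\mathcal E(T)$ and $\mathcal E(T)\le cEv$.*

With (3.2), this proves Theorem 3. Applied to the projections of $T$, it shows that $Ev\ge2\varepsilon I$ with $\varepsilon=c/K^2$.

**Lemma 7.** $E|v-Ev|^{3/2}\le C\beta$.

**Lemma 8.** *On the event $|v-Ev|\le\varepsilon$, the distance $\delta(T)$ computed conditionally on $\mathcal H$ is at most $Cb$.*

Assume these lemmas, and put $M_t=E(T|\mathcal H_t)$ and $S_t=\operatorname{cov}(T|\mathcal H_t)$. Lemmas 7 and 8 give, for convex $B$,

$$|P(T\in B)-E\Phi_{M_1,S_1}(B)|\le C\beta. \tag{3.3}$$

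The processes $M,S$ are constant between revelations, and each hidden mark is revealed at rate 1. Lemma 5, applied given $\mathcal H_t$, yields

$$\mathcal J\le C\int_0^1E\sum_iE(|a(i,R_i)|^3|\mathcal H_t)\,dt=C\beta .$$

By (3.2), $S_t\ge E(S_1|\mathcal H_t)\ge E(v|\mathcal H_t)$. Doob's inequality and Lemma 7 therefore show that $S_t\ge\varepsilon I$ for all $t$, except with probability $C\beta$. Lemma 1(ii) now gives

$$|E\Phi_{M_1,S_1}(B)-\Phi_{ET,I}(B)|\le C\beta .$$

Together with (3.3), this proves Theorem 1. □

We turn to the proofs of Lemmas 6–8.

**Proof of Lemma 6.** *Step 1: two grids.* Call $[s-1,s+1)$ the cell of $s\in\mathbb Z$. The even cells partition $\mathbb R$, and so do the odd ones.

Let $\varphi_0$ and $\varphi_1$ be functions of the even and of the odd cell containing $X_i$, each with mean 0 and variance 1. Let $z$ be the piecewise linear function whose value at $s$ is the value assigned to the cell of $s$. Then

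$$|z'(X_i)|=|\varphi_0-\varphi_1|\ge|z(X_i)-\varphi_0|.$$

The last condition in (A) implies Cheeger's inequality $\operatorname{var}z(X_i)\le4K^2Ez'(X_i)^2$; see Bobkov and Houdré (1997). Hence $1\le(2K+1)^2E(\varphi_0-\varphi_1)^2$. So the maximal correlation between the two cells of $X_i$ is at most $\rho=1-\frac12(2K+1)^{-2}$.

The maximal correlation for a family of independent pairs is the largest of the individual ones (Witsenhausen, 1975). Let $\mathcal C_0$ and $\mathcal C_1$ be generated by the even and the odd cells of all the observations. On centered variables, the sum of the two conditional expectations then has norm at most $1+\rho$. Thus

$$(1-\rho)\operatorname{var}(T)\le E\operatorname{var}(T|\mathcal C_0)+E\operatorname{var}(T|\mathcal C_1). \tag{3.4}$$

*Step 2: one cell.* Condition on $\mathcal C_0$ or $\mathcal C_1$. The cells make independent contributions $T_s$ to $T$. A cell with $m$ labels has a fixed set of $m$ ranks. Let $\tilde a$ be the corresponding submatrix, centered in rows and columns. After the substitution $x=s+\tanh y$ and a change of unit, the conditional laws in this cell satisfy (A) with an absolute $K$.

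The conditional densities in the cell are bounded above and below. Permuting at most four coordinates therefore changes their joint density by a bounded factor. It follows that, conditionally, $P(R_i=j)\le c/m$ and $P(R_i=j,R_k=l)\ge c^{-1}m^{-2}$ for $i\ne k$ and $j\ne l$. By Lemma 4, still conditionally,

$$\operatorname{var}(T_s)\le\frac cm\sum_{i,j}\tilde a(i,j)^2=\frac c{4m^3}\sum_{i,k,j,l}\big(a(i,j)+a(k,l)-a(i,l)-a(k,j)\big)^2\le\frac cm\sum_{i,k}ED_{ik}^2 .$$

Let $n_s$ be the number of observations in the cell of $s$. With (3.4) we get

$$\operatorname{var}(T)\le cK^2\sum_s\sum_{i\ne k}E\Big[\frac{D_{ik}^2}{n_s};\ X_i,X_k\in[s-1,s+1)\Big]. \tag{3.5}$$

*Step 3: replacing $n_s$ by $m_s$.* Fix $i\ne k$ and, by translation, take $s=0$. Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Let $\psi$ be smooth and odd, positive on $(0,\infty)$ and equal to $e^{-2x}$ for $x\ge\frac12$. Then

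$$\psi'-\psi U_l'\le c\chi-e^{-2|x|}.$$

Put

$$Z=4\sup|\chi'|+\sum_l\chi(X_l),\qquad\Xi=D_{ik}^2\,\chi(X_i/2)\chi(X_k/2).$$

The vector field $\mathcal V=\sum_l\psi(x_l)\partial_l$ is tangent to the hyperplanes on which two coordinates agree. Integration by parts in each region of constant ranks thus produces no boundary terms, and

$$E\Big[\frac\Xi{Z^2}\sum_l(\psi'-\psi U_l')(X_l)\Big]+E\,\mathcal V\Big(\frac\Xi{Z^2}\Big)=0 .$$

In each region $\mathcal V\Xi\le0$ and $\mathcal VZ^{-2}\le\frac12Z^{-2}\sum_le^{-2|X_l|}$. It follows that $E(\Xi m_0/Z^2)\le cE(\Xi/Z)$. By Cauchy–Schwarz,

$$\big(E(\Xi/Z)\big)^2\le E(\Xi m_0/Z^2)\,E(\Xi/m_0),\qquad\text{so}\qquad E(\Xi/Z)\le cE(\Xi/m_0).$$

If $X_i$ and $X_k$ lie in the cell, then $\Xi=D_{ik}^2$ and $Z\le cn_0$. Hence (3.5) gives $\operatorname{var}(T)\le cK^2\mathcal E(T)$.

*Step 4: the marks.* Condition on all the observations, and suppose $|X_i-s|,|X_k-s|\le2$. By (3.1), the event $i,k\in\Pi_s$ has probability at least $c^{-1}$. Given this event, $|\Pi_s|$ has mean at most $cm_s$. Jensen's inequality for $1/|\Pi_s|$ gives $\mathcal E(T)\le cEv$. □

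**Proof of Lemma 7.** The matrix $v$ is a function of $n$ independent variables, the $l$th of which is either the mark of $l$ or the symbol "hidden". Let $v^{(l)}$ be its value when the $l$th variable is set to "hidden".

For martingale differences $d_l$ one has $E|\sum d_l|^{3/2}\le c\sum E|d_l|^{3/2}$ (von Bahr and Esseen, 1965). Since $v^{(l)}$ does not depend on the $l$th variable, this gives

$$E|v-Ev|^{3/2}\le c\sum_lE|v-v^{(l)}|^{3/2}.$$

Let $\tilde v^{(l)}$ be obtained from $v$ by deleting $l$ from its set $\Pi_s$, if any, while keeping the matrices $Q_{ik}$. If $l\in\Pi_s$ and $m=|\Pi_s|\ge2$, then

$$|v-\tilde v^{(l)}|\le\frac1m\sum_{k\in\Pi_s\setminus l}|Q_{kl}|+\frac1{m(m-1)}\sum_{\{i,k\}\subset\Pi_s}|Q_{ik}|.$$

Otherwise $v=\tilde v^{(l)}$. For $i,k$ in the same $\Pi_s$, exchangeability gives

$$|Q_{ik}|^{3/2}\le cE\big(|a(i,R_i)|^3+|a(k,R_k)|^3\,\big|\,\mathcal H\big). \tag{3.6}$$

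By Jensen's inequality, $\sum_l|v-\tilde v^{(l)}|^{3/2}\le cb$.

The difference $\tilde v^{(l)}-v^{(l)}$ is the effect of learning $\eta_l$ on the $Q_{ik}$, with the sets $\Pi_s\setminus l$ held fixed. Label $l$ is hidden with probability $e^{-1}$, independently of everything else. Therefore

$$\sum_lE|\tilde v^{(l)}-v^{(l)}|^{3/2}=(e-1)E\sum_{l\text{ hidden}}\Big|\operatorname{Av}\big[\operatorname{cov}(N|\mathcal H,\eta_l)-\operatorname{cov}(N|\mathcal H)\big]\Big|^{3/2},$$

where Av is the average over matchings used for (3.2). By convexity and Lemma 5, applied to $N$ given $\mathcal H$, this is at most $CEb=C\beta$. □

**Proof of Lemma 8.** Fix $\mathcal H$, and choose independent uniform maximal matchings of the sets $\Pi_s$. The mean of $\sum Q_{ik}$ over this choice is at least $v\ge\varepsilon I$.

In a set of size $m$, a pair is selected with some probability $p\le2/m$. Two distinct intersecting pairs are never both selected. Two disjoint pairs are both selected with probability at most $p^2(1+c/m)$. So for nonnegative numbers $z_e$ indexed by the pairs, the sum over the matching has variance at most

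$$p\sum z_e^2+\frac cm\Big(p\sum z_e\Big)^2\le cp\sum z_e^2 .$$

Apply this to $z_{\{i,k\}}=\theta^TQ_{ik}\theta$, for the vectors $\theta$ in the proof of Lemma 2. We have $|Q_{ik}|\le cb^{2/3}$ by (3.6), and $\operatorname{tr}v\le c$. Hence the mean square deviation of $\sum Q_{ik}$ from its mean is at most $cb^{2/3}$.

If $b$ is at most a sufficiently small multiple of $\varepsilon^3$, some matching therefore has $\operatorname{cov}(N|\mathcal H)\ge\varepsilon I/2$. For this matching, Lemma 4 in dimension $2d$ gives $\zeta((T-N,N))\le Cb$ conditionally on $\mathcal H$, and Lemma 2 gives the assertion. For larger $b$ it follows from $\delta\le1$. □

## 4. Proof of Theorem 2

(i) Assume $\Sigma=I$ and $\beta\le1$. Since $1\le E|T|^3\le n^2\beta$, errors of order $n^{-2}$ are harmless, and we may take $n$ large.

Replace by zero all entries with $P(R_i=j)<n^{-20}$, and call the new statistic $T'$. Then $P(T\ne T')\le n^{-18}$, and Hölder's inequality gives

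$$(E|T-T'|^2)^{1/2}\le(n^2\beta)^{1/3}n^{-3}\le n^{-2}.$$

The remaining entries have norm at most $n^7$.

Next we modify the tails of $\xi_i$. Put $\ell=40\log n$. In the Luce model the density of $\xi_i$ is $e^{-U}$ with $U(x)=e^x-x$. Keep $U$ on $(-\infty,\log\ell]$, multiply $U''$ beyond this point by a continuous cutoff with values in $[0,1]$ which vanishes from $\log\ell+1$ on, and renormalize. In the normal model do the same on both sides, beyond $|x|=\sqrt{2\ell}$.

The new density $f$ is log-concave, and the first two derivatives of its logarithm are $O(\ell)$. At the median it is bounded below by an absolute constant. For a log-concave density $F/f$ increases and $(1-F)/f$ decreases, so $\min(F,1-F)\le cf$. After a change of unit, the modified model therefore satisfies (A) with $K=O(\ell)$, whatever the $\theta_i$.

The two models can be coupled to agree except with probability $n^{-30}$. Let $T''$ be the truncated statistic in the modified model. Then

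$$P(T''\ne T)+(E|T''-T|^2)^{1/2}\le cn^{-2},$$

and the third-moment sum of $T''$ is at most $\beta+n^{22-30}\le2\beta$. The normal approximants of $T$ and $T''$ differ by $O(n^{-2})$ in total variation. Theorem 1 applied to $T''$ proves (i).

(ii) Let $\Lambda=\log(F/(1-F))$, where $F$ is the distribution function of $\xi_i$. Then $\Lambda'$ is comparable to $1+e^x$ in the Luce model and to $1+|x|$ in the normal model. In both cases $|\Lambda''|+|\Lambda'''|\le c\Lambda'$.

The variables $\Lambda(X_i)$ have the same ranks as the $X_i$, and their log-odds functions are $\Lambda_i(x)=\Lambda(\Lambda^{-1}(x)-\theta_i)$. For $|\theta_i|\le D$, the derivative $\Lambda_i'$ is bounded above and below, and $\Lambda_i''$ and $\Lambda_i'''$ are bounded, in terms of $D$. The densities are $\Lambda_i'e^{\Lambda_i}/(1+e^{\Lambda_i})^2$. So (A) holds after a change of unit, with $K$ depending only on $D$.

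(iii) Let $m$ be an even square. Take $m$ light items of weight 1 and $\sqrt m\,2^{\sqrt m}$ heavy items of weight $\sqrt m$, so that $\log n$ is of order $\sqrt m$. Let $T$ be the number of heavy items among the last $m/2$ drawn.

Realize the draws by independent exponential times with rates $w_i$. At time $\log2+y/\sqrt m$, the numbers of heavy and light items remaining are

$$\sqrt m\,(e^{-y}+o_P(1))\qquad\text{and}\qquad\frac m2+\frac{\sqrt m}2\,(Z_m-y+o_P(1)).$$

Here $Z_m$ is the standardized number of light items remaining at time $\log2$, which converges in law to a standard normal $Z$. By monotonicity in $y$, $T/\sqrt m$ converges in law to $e^{-Y}$, where $Y-2e^{-Y}=Z$. This limit is nondegenerate, so $\operatorname{var}(T)\ge m/c$ for large $m$.

If more than $m/2$ items remain at time $\log2$, then $T$ is at most the number of heavy ones among them. Otherwise $T\le\sqrt m\,|Z_m|/2$. Hence $ET\le2\sqrt m$, and

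$$\beta=ET/(\operatorname{var}T)^{3/2}\le c/m=O((\log n)^{-2}).$$

On the other hand $T\ge0$, while $ET/\sqrt{\operatorname{var}T}$ is bounded. So the approximating normal law gives $(-\infty,0)$ a mass bounded away from zero. □

## 5. Spearman's statistic for banded rankings

We illustrate how Theorems 1 and 3 are used together. Let $X_i=i/b+\xi_i$ with logistic $\xi_i$ and $1\le b\le n$, and put

$$T=\sum_i(R_i-i)^2.$$

As $b$ increases, the dependence in the permutation passes from short range to global. The rate is unaffected.

**Theorem 4.** *There is an absolute constant $c$ such that $\delta(T)\le c/\sqrt n$ for all $1\le b\le n$.*

**Proof.** The displacement $|R_i-i|$ is at most the number of labels forming an inversion with $i$. Labels $i$ and $k$ are inverted with probability at most $ce^{-|i-k|/2b}$. By Minkowski's inequality, $E|R_i-i|^6\le cb^6$.

Here $|D_{ik}|=2|i-k||R_i-R_k|$. Among any $m\ge2$ labels, a fixed fraction of the pairs have both differences at least $m/c$. So $\sum D_{ik}^2\ge m^6/c$ over these labels.

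Let $s\in[0,n/b]$ be an integer. With probability at least $1/c$, the interval $[s-2,s+2]$ contains at least $\max(2,b/c)$ observations. Since $Em_s\le cb$, we may also require $m_s\le cb$, after enlarging $c$. Theorem 3 gives

$$\operatorname{var}(T)\ge c^{-1}(n/b)\,b^5 .$$

Thus $\beta\le cnb^6/(nb^4)^{3/2}=c/\sqrt n$, and Theorem 1 applies. □

## Appendix

In their section on order statistics, Bolthausen and Götze (1993) suggest that some second-order smoothness of the array cannot be avoided. Theorem 1 places such a requirement on the densities instead. It cannot be dropped there.

**Lemma A1.** *If the bound on $U_i''$ is omitted from (A), there are models with bounded $K$ and arrays with $\beta=O(n^{-1/2})$ for which $\delta(T)$ does not tend to zero.*

**Proof.** Let $n$ be even, $z_i=(-1)^i$ and $\omega=2\pi\lfloor\sqrt n\rfloor$. Give $X_i$ the density $1+z_in^{-1/2}\cos\omega u$ on $(0,1)$. After the logit transformation and a change of unit, the other two conditions in (A) hold with bounded $K$. Put

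$$T=n^{-1/2}\sum_iz_i\cos(\omega R_i/n),\qquad S=n^{-1/2}\sum_iz_i\cos(\omega X_i).$$

Under the i.i.d. uniform law, the log-likelihood ratio of this model is $S-\frac14+o_P(1)$. Given the order statistics, the signs $z_i$ are then uniformly permuted. By Hoeffding's theorem, $(T,S)$ is conditionally asymptotically centered normal, with both variances $\frac12$ and covariance

$$\frac1n\sum_j\cos(\omega j/n)\cos(\omega X_{(j)})=\frac1{2n}\sum_j\cos\omega(X_{(j)}-j/n)+\frac1{2n}\sum_j\cos\omega(X_{(j)}+j/n).$$

The uniform quantile process converges to a Brownian bridge $\mathbb B$. So the second term tends to zero by oscillation, and the first converges in law to

$$Y=\frac12\int_0^1\cos(2\pi\mathbb B(u))\,du .$$

By Le Cam's third lemma, in our model $T$ converges in law to $Y+Z/\sqrt2$, with $Z$ standard normal and independent of $Y$. Since $Y$ is bounded and nonconstant, Cramér's decomposition theorem shows that this limit is not normal. In particular $\operatorname{var}(T)$ is bounded below, so $\beta=O(n^{-1/2})$, while $\delta(T)\not\to0$. □
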